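\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Var}{Var}
\title{Exact Thresholds for Planted $k$XOR by Degree and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidhuber and Hastings solve planted noisy $k$XOR with bias $\rho$ from
$C\rho^{-2}n^{k/2}/\ell^{k/2-1}$ clauses in time $n^{\ell+O(1)}$. Their
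low-degree lower bound matches up to the constant $C$, whose true value they
leave open. For fixed $k\ge3$ and fixed $\rho$, we determine the constant in
their lower-bound model and reduce the running time.

For $D\to\infty$ with $D=o(n)$, statistics of degree $D$ in the labels begin
to detect at
\[
 m=(1+o(1))\,\frac{n^{k/2}}{\rho^2\,k^{k/2}\,(D/e)^{k/2-1}} .
\]
Any constant factor above this point, we detect the planted assignment and
recover all but $o(n)$ of its variables. After preprocessing the unlabeled
hypergraph, this takes time $2^{O(D)}n^{O(1)}$.

The cost of preprocessing is governed by carving width. We prove a sharp
threshold for statistics of width $w$ and degree $\Theta(w)$, where
$w\to\infty$ and $w=o(n)$, and attain it in total time
$(n/w)^{w/2}2^{O(w)}n^{O(1)}$. Its constant is a growth rate of regular
graphs, which we bound explicitly. At every odd arity, the resulting exponent
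is below that of the square root of $N$, the dimension of the first Kikuchi
level whose long closed trails carry signal. For $3$XOR the time is
$N^{27/64+\eps}n^{O(1)}$. The lower bounds apply to classes of statistics, and
we do not treat refutation.
\end{abstract}

\section{Introduction}

In many planted problems, a weaker signal can be compensated by a longer
computation. The basic sparse example is planted noisy $k$XOR, where one sees
$m$ random parity checks on $n$ Boolean variables, each correct with bias
$\rho$. Building on the Kikuchi hierarchy~\cite{WEM,Has}, Schmidhuber and
Hastings~\cite{SH} proved that detection and weak recovery take time
$n^{\ell+O_k(1)}$ once
\begin{equation}\label{eq:SH}
 m\ \ge\ C_{k,\delta}\,\frac{n^{k/2}}{\rho^2\,\ell^{k/2-1}},
 \qquad \ell\log n\le n^{1-\delta}.
\end{equation}
They also proved that polynomials of degree $O(\ell)$ in the labels fail a
constant factor below this curve, even when the coefficients are arbitrary
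functions of the hypergraph.

Two gaps remain. The first is the constant, which \cite{SH} poses as an open
problem. The level needed at a given $m$ is proportional to
$C_{k,\delta}^{2/(k-2)}$, so the constant multiplies the exponent of the
running time. The second is that degree $\ell$ with free preprocessing
suggests a cost of $2^{\Theta(\ell)}$, while the algorithm costs
$n^{\Theta(\ell)}$. We close the first gap in the model of that lower bound.
For the second, we show that the extra logarithm in the exponent is needed
only for work that never reads the labels.

\subsection{The obstruction, and a way around it}

An \emph{even cover} is a set of clauses containing each variable an even
number of times. The product of its $t$ labels has mean $\rho^t$ under
planting and mean zero otherwise. The natural threshold is therefore the point
where the expected number of covers, weighted by $\rho^{2t}$, starts to grow
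exponentially.

It is hard to turn this first moment into an algorithm without losing a
constant. Covers overlap, and the usual variance calculation needs control of
every possible overlap. That forces one to work with a specially designed
family of covers, which need not be the best family.

We avoid the variance calculation. A telescoping identity shows that whenever
the first moment is exponentially large, one of an explicit list of vectors
correlates with the planted assignment. This happens only with exponentially
small probability. Reverse hypercontractivity then raises the probability to
$1-o(1)$ by repeatedly adding noise to the one given instance. Neither step
depends on the shape of the covers, so we may use all covers that we can
afford to list.

\subsection{Contributions}

Throughout, $k\ge3$ and $\rho$ are fixed.
\begin{enumerate}
\item \emph{The exact constant at degree $D$ (Theorem~\ref{thm:degree}).}
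For growing $D=o(n)$ we locate the threshold of the class of statistics used
in~\cite{SH}, and recover the assignment just above it.
\item \emph{Single-exponential time after preprocessing.} All our algorithms
spend time $2^{O(\ell)}n^{O(1)}$ once the labels arrive. This is polynomial
at $m=n^{k/2}/(\log n)^{k/2-1}$.
\item \emph{A faster algorithm with an explicit constant
(Theorem~\ref{thm:time}).} Counting preprocessing, the time is
$(n/\ell)^{\ell/2}2^{O(\ell)}n^{O(1)}$ for all sufficiently large
$\ell=o(n)$. At every odd $k$ it succeeds with fewer clauses than long closed
trails in the level-$\ell$ Kikuchi graph need.
\item \emph{Optimality at bounded width (Theorem~\ref{thm:width}).} At every
arity, the algorithm attains the exact threshold for statistics of growing
carving width $w=o(n)$ and degree $\Theta(w)$.
\end{enumerate}

\subsection{Related work}

\paragraph{The trade-off.}
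The curve \eqref{eq:SH} was known up to logarithms from
\cite{RRS,WEM,GKM,HKM,BHLM}. Mao~\cite{Mao} obtained it without logarithms for
degree at most $0.1\log n/\log\log n$, by color coding and dynamic
programming. A matching sum-of-squares lower bound for refutation appears
in~\cite{SoS}. These results hold up to constant factors or more. Limiting
spectra of Kikuchi matrices for tensor PCA are studied in~\cite{BKNPW}.

\paragraph{Algorithms that list covers.}
The closest algorithm is that of Gupta, He, O'Donnell and
Singer~\cite{GHOS}. For large even $k$ and $\ell=O(\sqrt n)$, they find covers
by the birthday paradox and detect in time about $n^{\ell/2+k}$, with an extra
factor $\log n$ in the number of clauses. They allow arbitrary hypergraphs,
which we do not. They too add noise to the labels, in order to get
anticoncentration. Babakhani et al.~\cite{BFKCS} give a hierarchy for recovery
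based on enumerating hypergraph cycles. A recent preprint~\cite{LDPC} reports
time $2^{O(m/\sqrt{\log m})}$ for the decision problem. That bound competes
with ours only when $m/n=O(\sqrt{\log n})$, and we do not use it.

\paragraph{Borrowed ideas.}
Precomputed short dependencies go back to statistical decoding~\cite{AJ} and
to Feige, Kim and Ofek~\cite{FKO}. Low-degree norms are expressed as counts of
regular multigraphs in~\cite{KMW}. Carving width~\cite{ST} is a standard
measure of the cost of contracting a tensor network~\cite{OG}. Our telescoping
step is in the spirit of Levin's proof of the XOR lemma~\cite{Lev}. We also use
reverse hypercontractivity~\cite{MOS}, color coding~\cite{AYZ}, the layered
normal form of Cartier and Foata~\cite{CF}, and list merging as in sieving for
codes~\cite{GJN}.

\subsection{Organization}

Section~\ref{sec:results} states the results and Section~\ref{sec:overview}
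outlines the proofs. After the counting lemmas of Section~\ref{sec:prelim},
the remaining parts can be read independently: the algorithm
(Section~\ref{sec:alg}), the constants (Section~\ref{sec:constants}), and the
lower bounds (Section~\ref{sec:lower}).

\section{Model and main results}\label{sec:results}

We use the model of~\cite{SH}. An instance has $m$ independent clauses
$(F_a,y_a)$, where the \emph{support} $F_a$ is a uniform $k$-subset of $[n]$.
Under the null law $Q_m$ the \emph{labels} $y_a$ are uniform signs. Under
$P_{m,x}$ we have $y_a=\eta_a\prod_{i\in F_a}x_i$, with independent signs
$\eta_a$ of mean $\rho$. The mixture over uniform $x\in\{\pm1\}^n$ is $P_m$.
We fix $k\ge3$, $\rho\in(0,1]$ and $\eps\in(0,1)$. Implied constants,
including those in $n^{O(1)}$, may depend on all three.

\begin{definition}
A randomized algorithm \emph{solves} the problem if, for every $x$, it
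distinguishes $P_{m,x}$ from $Q_m$ with error $o(1)$ and, under $P_{m,x}$,
recovers all but $o(n)$ coordinates of $x$ with probability $1-o(1)$. Recovery
is up to a global sign for even $k$, and must be exact if
$m/(n\log n)\to\infty$. The algorithm has \emph{cost} $(T_1,T_2)$ if it first
runs for time $T_1$ reading only the supports, and then for time $T_2$.
\end{definition}

Write $y_A=\prod_{a\in A}y_a$. A statistic $g=\sum_Ag_A(F)\,y_A$ has
\emph{sign degree} $D$ if only sets with $|A|\le D$ occur. The coefficients are
arbitrary functions of all the supports. For nonzero null variance, put
\[
 \Adv(g)=\frac{|\E_{P_m}g-\E_{Q_m}g|}{\sqrt{\Var_{Q_m}g}} .
\]

\begin{theorem}[The threshold at degree $D$]\label{thm:degree}
Let $D\to\infty$ with $D=o(n)$, and put
\[
 m_D=\frac{n^{k/2}}{\rho^2\,k^{k/2}\,(D/e)^{k/2-1}} .
\]
\begin{enumerate}
\item If $m\ge(1+\eps)m_D$, the problem can be solved at cost
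$\bigl((n/D)^{O(D)}n^{O(1)},\ 2^{O(D)}n^{O(1)}\bigr)$.
\item The largest advantage of a statistic of sign degree $D$ tends to $0$ if
$m\le(1-\eps)m_D$, and to $\infty$ if $m\ge(1+\eps)m_D$.
\end{enumerate}
\end{theorem}

The next theorem minimizes the total time instead. Put $r=\lfloor k/2\rfloor$ and
\begin{equation}\label{eq:Lambda}
 \Lambda_k=k\binom{k-1}{r}
 \frac{\bigl(2r(k-r)/k\bigr)^{k/2}}{(k/2-1)^{k/2-1}} .
\end{equation}

\begin{theorem}[Detection and recovery at level $\ell$]\label{thm:time}
There is $\ell_0=\ell_0(k,\eps)$ such that, for $\ell_0\le\ell=o(n)$ and
\[
 m\ \ge\ \frac{1+\eps}{\Lambda_k}\cdot\frac{n^{k/2}}{\rho^2\,\ell^{k/2-1}},
\]
the problem can be solved at cost
$\bigl((n/\ell)^{\ell/2}2^{O(\ell)}n^{O(1)},\ 2^{O(\ell)}n^{O(1)}\bigr)$.
\end{theorem}

A comparison of exponents needs a constant for the Kikuchi hierarchy as well.
Its level-$\ell$ graph has the $\ell$-subsets $S\subseteq[n]$ as vertices. For
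even $k$, a move replaces $S$ by $S\triangle F$, where $|F\cap S|=r$. For odd
$k$, a move uses two clauses that share exactly one variable, the root. Each
clause has exactly $r$ of its other variables in $S$, and the move toggles all
$4r$ of those other variables. This includes the rooted pairs of~\cite{SH}. A
\emph{closed trail} is a closed walk that repeats no clause. Put
\[
 \kappa_k=\Lambda_k\quad(k\text{ even}),\qquad
 \kappa_k=\sqrt2\,(1+1/k)^{-k/2}\Lambda_k\quad(k\text{ odd}).
\]

\begin{proposition}[Limit of Kikuchi trails]\label{prop:trails}
Suppose $m\le(1-\eps)n^{k/2}/(\kappa_k\rho^2\ell^{k/2-1})$ and $n$ is large.
Let $g$ use only monomials $y_A$ in which $A$ is the clause set of a closed
trail at level $\ell$ and $|A|\ge4\ell/\eps$. Then
$\Adv(g)^2\le(2/\eps)e^{-\ell}$.
\end{proposition}

Let $\ell_{\rm K}$ solve $\kappa_k\rho^2m\,\ell_{\rm K}^{k/2-1}=n^{k/2}$. This
is a Kesten--Stigum bound on the level at which long trails can carry signal.
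Taking $\ell$ slightly above $(\kappa_k/\Lambda_k)^{2/(k-2)}\ell_{\rm K}$ in
Theorem~\ref{thm:time} gives the following.

\begin{corollary}\label{cor:power}
Let $\ell_{\rm K}\to\infty$ with $\ell_{\rm K}=o(n)$, and put
$N=\binom n{\lceil\ell_{\rm K}\rceil}$. The problem can be solved in total time
$N^{c_k+\eps}n^{O(1)}$, where $c_k=1/2$ for even $k$ and
\[
 c_k=\tfrac12\bigl(2(1+1/k)^{-k}\bigr)^{1/(k-2)}<\tfrac12
 \qquad\text{for odd }k.
\]
\end{corollary}

\begin{center}
\begin{tabular}{lccccc}
\toprule
$k$ & 3 & 4 & 5 & 6 & 7\\
\midrule
$\kappa_k$ & 12 & 48 & 130.6 & 405 & 937\\
$\Lambda_k$ & 13.06 & 48 & 145.7 & 405 & 1057\\
$c_k$ & $27/64$ & $1/2$ & 0.465 & $1/2$ & 0.476\\
\bottomrule
\end{tabular}
\end{center}

Both theorems come from one general threshold. A \emph{tree on} a finite set
is a rooted binary tree with that set as its leaves. We identify each node with
the set of leaves below it. For a set $U$ of clauses, $\partial U$ is the
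symmetric difference of their supports.

\begin{definition}[Width]
A set of clauses has \emph{width} at most $w$ if some tree on it has
$|\partial U|\le w$ at every node $U$. A statistic has width at most $w$ if
$g_A(F)=0$ whenever $A$ has larger width. A multigraph has width at most $w$ if
some tree on its vertices has at most $w$ edges leaving every node. This is
its carving width.
\end{definition}

A \emph{template} of size $t$ is a perfect matching of the \emph{slots}
$[t]\times[k]$ that never matches two slots of the same vertex $a\in[t]$. We
view it as a loopless $k$-regular multigraph. Let $t!\,a(t,w)$ count the
templates of size $t$ and width at most $w$, and let $t!\,c(t,w)$ count the
connected ones. Define
\[
 \theta(w,D)=\sup_{t\le D}c(t,w)^{1/t},\qquad
 m^*(w,D)=\frac{n^{k/2}}{\rho^2\,\theta(w,D)} .
\]

\begin{theorem}[The threshold at width $w$]\label{thm:width}
Fix $M\ge1$, on which implied constants may also depend. Let $k\le w=o(n)$ and
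$\max\{2,w/k\}\le D\le Mw$.
\begin{enumerate}
\item If $m\ge(1+\eps)m^*(w,D)$, the problem can be solved at cost
\[
 \bigl((n/w)^{w/2}2^{O(w)}n^{O(1)},\ 2^{O(w)}n^{O(1)}\bigr).
\]
\item Let $w\to\infty$. The largest advantage of a statistic of width $w$ and
sign degree $D$ tends to $0$ if $m\le(1-\eps)m^*(w,D)$, and to $\infty$ if
$m\ge(1+\eps)m^*(w,D)$. The first assertion also holds for larger $D$,
including $D=\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The growth constant]\label{thm:theta}
\leavevmode
\begin{enumerate}
\item $\theta(kD,D)=(1+o(1))\,k^{k/2}(D/e)^{k/2-1}$ as $D\to\infty$.
\item For some $M=M(k,\eps)$ and all large $w$,
$\theta(w,Mw)\ge(1-\eps)\Lambda_kw^{k/2-1}$.
\item Let $y_*\in(0,\frac12)$ solve $\frac1{1-y}+\log\frac{1-y}{y}=\log8$, and
put $\mu=y_*(1-y_*)$. For large $k$ in terms of $\eps$, and then large $w$,
\[
 \bigl((1-\eps)w/\mu\bigr)^{k/2-1}\le\theta(w,w)\le\theta(w,\infty)
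 \le\bigl((1+\eps)w/\mu\bigr)^{k/2-1}.
\]
\end{enumerate}
\end{theorem}

Any $D$ clauses have width at most $kD$, so Theorem~\ref{thm:degree} is
Theorem~\ref{thm:width} combined with part~(1). Theorem~\ref{thm:time} follows
in the same way from part~(2). Since $1/\mu=4.185\ldots$ and
$\Lambda_k^{2/(k-2)}\to4$, part~(3) shows that at large arity no statistic, of
any degree, can use a width more than $4.5\%$ below that of
Theorem~\ref{thm:time}.

\begin{remark}[What ``exact'' means here]
The lower bounds concern the advantage of the stated statistics. They are not
lower bounds on running time. Our algorithm evaluates polynomials of sign
degree $D+O(\log n)$ on many noisy copies of the instance, and is not itself
such a polynomial. Proposition~\ref{prop:trails} concerns long trails and does
not exclude every other use of a Kikuchi matrix.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

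\paragraph{From a first moment to a vector.}
Let $Z$ be the weighted expected number of covers. Explore two covers from a
common first clause by the same rule, and let $W_s$ be the total weight of
pairs that agree for $s$ steps. Up to polynomial factors, $W_1$ is at least
$Z^2$ and $W_t$ equals $Z$. If $Z\ge e^{\Omega(t)}$, then $W_s$ drops by a
constant factor at some step. At that step, a constant fraction of the pairs
continue through different clauses at the same variable $i$. Renaming $i$ to
$j$ in the continuations gives a vector indexed by $j$, and the drop in $W_s$
is its correlation with $x$.

\paragraph{Listing and amplifying.}
At our density there are about $(n/w)^{b/2}$ clause sets of width $w$ with
boundary of size $b$, up to a single-exponential factor. Merging lists along a
tree therefore costs about $(n/w)^{w/2}$. Only single-exponentially many of
the sets are covers or nearly covers, and only those are needed once the labels
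arrive. Candidates can be checked on held-out clauses, so it suffices that one
of many noisy repetitions succeeds.

\paragraph{Counting templates.}
For even $k$ we build templates in layers, in a way that the template itself
determines. For odd $k$ a clause with $r$ variables in the boundary waits for a
neighbor. The Kikuchi graph lets it have exactly one. We allow a new clause to
join any number of waiting clauses, which gives the gain over $\kappa_k$.

\section{Preliminaries}\label{sec:prelim}

Restricting a tree shows that width cannot increase when vertices or edges are
deleted from a graph. Also, a graph has width at most $w$ exactly when all its
components do. The exponential formula therefore gives
\begin{equation}\label{eq:exp}
 1+\sum_{t\ge1}a(t,w)z^t=\exp\Bigl(\sum_{t\ge1}c(t,w)z^t\Bigr).
\end{equation}

\begin{lemma}\label{lem:basic}
For $t\le D$ we have
\[
 a(t,w)\le e^{2\sqrt t}\,\theta(w,D)^t,
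 \qquad a(t,w)^{1/t}\le ek\,(kt)^{k/2-1}.
\]
If $w\ge k$ and $D\ge\max\{2,w/k\}$, then $\theta(w,D)=\Omega(w^{k/2-1})$.
\end{lemma}
\begin{proof}
By \eqref{eq:exp}, $a(t,w)\le\theta^ty^{-t}e^{y/(1-y)}$ for $0<y<1$. Take
$y=e^{-1/\sqrt t}$. The second bound follows from
$t!\,a(t,w)\le(kt)^{kt/2}$. For the last claim, take
$t=2\max\{1,\lfloor w/2k\rfloor\}\le D$. The $(kt/2)!$ templates that are
bipartite with a fixed bipartition have at most $w$ edges. Now apply the first
bound.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
If $t=jt_0$, then $c(t,w+2)\ge c(t_0,w)^j/(kt)$.
\end{lemma}
\begin{proof}
Assume $j\ge2$. Partition $[t]$ into $j$ ordered blocks of size $t_0$ and put a
connected template of width at most $w$ on each. There are $t!\,c(t_0,w)^j$
choices. Each block contains a cycle. Remove one cycle edge
$\{\alpha_i,\omega_i\}$ from block $i$ by a fixed rule, and match $\omega_i$ to
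$\alpha_{i+1}$ cyclically. The result is connected. Joining the blocks' trees
in order shows that it has width at most $w+2$.

The slot $\alpha_1$ determines the decomposition. Indeed, after its edge is
deleted, the union of the first $i$ blocks is one side of a bridge separating
the two ends of that edge. Such sides are nested, so each is determined by its
size.
\end{proof}

We twice use the following \emph{coarsening} of a tree of width $w$ on a graph
of maximum degree $k$. Cut its leaves, read from left to right, into
consecutive blocks of at most $s$ leaves. Keep the first leaf of each block,
suppress nodes with one child, and let each leaf stand for its block. Every new
node differs from an old node in at most $2s$ vertices. So at most $w+2ks$
edges leave it.

\begin{lemma}\label{lem:partial}
The number of partial matchings of $[s]\times[k]$ with $b$ unmatched slots
whose graph has width at most $w$ is at most
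$s!\,e^{O(s+w)}\,w^{(ks-b)/2-s}$.
\end{lemma}
\begin{proof}
Coarsen into $P=\lceil s/w\rceil$ blocks, all but the last of size $w$. The
coarse tree has width at most $w'=(2k+1)w$. There are at most
$s!\,e^{s+w}w^{-s}$ ordered partitions into such blocks, $4^P$ tree shapes, and
$2^{ks}$ choices of the unmatched slots.

Create each edge at the lowest coarse node containing both its ends, working
upwards. At each of the at most $2P$ nodes, at most $2w'$ slots are available.
Choosing those matched there costs $2^{2w'}$ per node, and pairing them costs
at most $2w'$ per edge. There are $(ks-b)/2$ edges.
\end{proof}

Let $S\subseteq[n]$. A set $C$ of supports is \emph{$(w,S)$-narrow} if its
occurrences of variables can be paired, equal variable to equal variable, so
that the resulting graph on $C$ has width at most $w$ and the unpaired
occurrences are one for each element of $S$.

A clause set $C$ of width at most $w$ is $(w,\partial C)$-narrow. To see this,
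go up its tree and pair two occurrences as soon as both are unpaired below the
current node.

Assigning variables to the edges and unmatched slots in
Lemma~\ref{lem:partial} shows that the number of $(w,S)$-narrow sets of size
$s$, with $|S|=b$, is at most
\begin{equation}\label{eq:narrow}
 e^{O(s+w)}\bigl(w^{k/2-1}n^{k/2}\bigr)^{s}\,\frac{b!}{(wn)^{b/2}} .
\end{equation}

\section{Recovery above the threshold}\label{sec:alg}

This section proves Theorem~\ref{thm:width}(1). Put
\[
 T=w+\log n,\qquad \beta=\eps/20,\qquad \theta=\theta(w,D).
\]
Then $T=o(n)$ and $e^{O(T)}=2^{O(w)}n^{O(1)}$. By Lemma~\ref{lem:basic},
$m^*=\Theta(n^{k/2}/w^{k/2-1})$, so $m/n\to\infty$.

We may assume $m\le n^k$. Set aside two pools of $\lfloor\beta m\rfloor$
clauses, for validation and cleanup. The remaining $m_1$ clauses form the main
pool. Truncate it to at most $C_0n^{k/2}/w^{k/2-1}$ clauses, where the constant
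$C_0$ makes this number at least $2m^*$.

Let $t_0\le D$ attain $\theta$, and let $t$ be the least multiple of $t_0$ that
is at least $(6k/\eps)\log n$. Then $t=O(T)$, and Lemma~\ref{lem:chain} gives
$c(t,w+2)\ge\theta^t/(kt)$. The algorithm tries every size up to
$D+(6k/\eps)\log n$, so it need not know $t_0$ or $\theta$.

\subsection{Covers and their explorations}

Until Section~\ref{sec:amplify}, the input is $m_1$ planted clauses of the
slightly smaller bias $\rho'=(1-\beta)\rho$. Keep a Poisson number of them,
with mean $(1-\beta)m_1$, and discard every support that occurs more than once.
The Poisson number exceeds $m_1$ with probability $e^{-\Omega(n)}$, which is
negligible against $e^{-O(T)}$.

We thus obtain independent variables $\xi_F\in\{0,\pm1\}$, one for each $k$-set
$F$. Call $F$ \emph{present} if $\xi_F\ne0$. This has probability
$p=(1-\beta-o(1))m_1/\binom nk$. Put $u_F=\rho'\xi_F$,
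$u_C=\prod_{F\in C}u_F$ and $\lambda=\rho'^2p$. When $x$ is the all-ones
vector, $\E u_F=\E u_F^2=\lambda$, and hence
\begin{equation}\label{eq:pair}
 \E[u_Cu_{C'}]=\lambda^{|C\cup C'|}.
\end{equation}

Let $\cA$ be the family of sets of $t$ distinct supports in which every
variable occurs zero or two times, and whose graph is connected and has width
at most $w+2$. Here the graph has one edge for each shared variable. Labeling
the edges of a template by distinct variables gives
$|\cA|=c(t,w+2)\,(n)_{kt/2}/k!^t$, where $(n)_j$ is a falling factorial. Since
$(1-\beta)^3(1-2\beta)(1+\eps)\ge1+\eps/2$ and $t=o(n)$,
\begin{equation}\label{eq:Z}
 Z:=|\cA|\lambda^t\ \ge\ \frac{(1+\eps/2-o(1))^t}{kt}\ \ge\ e^{\eps t/3}.
\end{equation}

\emph{Explore} $A\in\cA$ from any one of its supports as follows. If the
sequence $B$ explored so far is not all of $A$, then $\partial B\ne\varnothing$
by connectivity. Let $i(B)=\min\partial B$, and append the other support of
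$A$ that contains $i(B)$. A \emph{prefix} is a nonempty initial part of an
exploration. For a prefix $B$, put
\[
 \cA_B=\{A\setminus B:\ A\in\cA,\ A\supseteq B\}.
\]

Suppose $|B|<t$ and write $i=i(B)$. Each $C\in\cA_B$ has exactly one support
containing $i$. For a variable $j$ not occurring in $B\cup C$, let
$C^{i\to j}$ be the result of replacing that occurrence of $i$ by $j$. We call
$B\cup C^{i\to j}$ an \emph{opened cover}. Its boundary is $\{i,j\}$, and its
width as a clause set is at most $w+4$. Define $v^B\in\mathbb R^n$ by
\[
 v^B_j=\sum_{\substack{C\in\cA_B\\ j\text{ not in }B\cup C}}u_{C^{i\to j}} .
\]

\begin{lemma}\label{lem:X}
The number $X$ of opened covers all of whose supports are present satisfies
$\E X^4\le e^{O(T)}$.
\end{lemma}
\begin{proof}
Every subset $C$ of an opened cover is $(w+2,\partial C)$-narrow. We have
$p\,w^{k/2-1}n^{k/2}=O(1)$. Also $b!\le(wn)^{b/2}$ for $b\le kt$, because
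$t^2=o(wn)$. So by \eqref{eq:narrow}, for every $S$ the sum of $p^{|C|}$ over
$(w+2,S)$-narrow sets of size at most $t$ is $e^{O(T)}$.

Now $\E X^4$ is the sum of $p^{|O_1\cup\dots\cup O_4|}$ over four opened
covers. Choose them in turn. Each has at most $n^2$ possible boundaries and at
most $2^{3t}$ possible intersections with the earlier ones. These choices
determine the boundary of its new part, whose weights sum to $e^{O(T)}$.
\end{proof}

\subsection{The telescoping argument}

\begin{proposition}\label{prop:telescope}
Put $\gamma=(1-e^{-\eps/6})/4$. With probability at least $e^{-O(T)}$, some
present prefix $B$ satisfies $\langle v^B,x\rangle^2>\gamma n\|v^B\|_2^2$.
\end{proposition}
\begin{proof}
Every term of $v^B_j$ has boundary $\partial B\triangle\{i,j\}$. So changing
$x$ from the all-ones vector multiplies $v^B_j$ by $x_j$ and by a sign that
does not depend on $j$. We may therefore take $x$ to be all ones.

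\emph{A step with a constant drop.} Define
\[
 W_s=\sum_{|B|=s}\lambda^s\sum_{C,C'\in\cA_B}\lambda^{|C\cup C'|},
\]
the outer sum being over prefixes. Call $(C,C')$ \emph{split} if $C$ and $C'$
have different supports containing $i(B)$. Moving the common support of an
unsplit pair into $B$ gives a term of $W_{s+1}$ with the same weight, and this
is a bijection. Hence $W_s-W_{s+1}$ is the total weight of split pairs.

Clearly $W_t=tZ$. Using $\lambda\le1$ and Cauchy--Schwarz,
\[
 W_1\ \ge\ \frac1\lambda\sum_F\bigl(|\cA_{(F)}|\lambda^t\bigr)^2
 \ \ge\ \frac{(tZ)^2}{n^k}.
\]
By \eqref{eq:Z} and the choice of $t$, $W_1/W_t\ge e^{\eps t/6}$. So some
$s<t$ has $W_s-W_{s+1}\ge4\gamma W_s$. Fix this $s$, and note that
$W_s\ge W_t\ge1$.

\emph{The drop is a correlation.} Renaming $i$ to the same unused variable in
$C$ and in $C'$ preserves $|C\cup C'|$. Thus \eqref{eq:pair} gives
\[
 \E\|v^B\|_2^2\le n\sum_{C,C'\in\cA_B}\lambda^{|C\cup C'|}.
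\]
For a split pair, renaming $i$ to two \emph{different} unused variables $j,j'$
also preserves $|C\cup C'|$, since the altered supports were not shared. There
are at least $(n-kt)(n-kt-1)\ge n^2/2$ choices of $(j,j')$. All other terms
have nonnegative mean, so
\[
 \E\langle v^B,x\rangle^2\ge\frac{n^2}2\sum_{(C,C')\text{ split}}\lambda^{|C\cup C'|}.
\]
The vector $v^B$ involves no support of $B$, so it is independent of $u_B$.
Also $\E u_B^2=\lambda^s$. Therefore
\[
 Y:=\sum_{|B|=s}u_B^2\left(\frac{\langle v^B,x\rangle^2}{n^2}
 -\frac{\gamma\|v^B\|_2^2}{n}\right)
\]
has $\E Y\ge\frac12(W_s-W_{s+1})-\gamma W_s\ge\gamma$.

\emph{Positive probability.} A triple $(B,C,j)$ with $|B|=s$ is determined by
its opened cover, the choice of $j$ among the two boundary variables, and the
first support of $B$. Hence
\[
 Y\le\Bigl(\sum_{B\text{ present},\,|B|=s}\|v^B\|_1\Bigr)^2\le(2tX)^2 .
\]
Cauchy--Schwarz and Lemma~\ref{lem:X} now give
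$\Pr\{Y>0\}\ge\gamma^2/\E(2tX)^4\ge e^{-O(T)}$.
\end{proof}

\subsection{Listing the opened covers}

\begin{proposition}\label{prop:inner}
There is a procedure of cost $\bigl((n/w)^{w/2}e^{O(T)},e^{O(T)}\bigr)$ that
lists Boolean vectors. On $m_1$ planted clauses of bias $\rho'$, with
probability at least $p_0=e^{-O(T)}$, one of them satisfies
$|\langle z,x\rangle|\ge\gamma n/8$.
\end{proposition}
\begin{proof}
Let $\cL_s$ be the family of present sets of $s$ supports with width at most
$w+4$. Summing \eqref{eq:narrow} over all boundaries gives
\[
 \sum_{s\le t}\E|\cL_s|\le e^{O(T)}\sum_{b\le w+4}(n/w)^{b/2}
 \le e^{O(T)}(n/w)^{w/2}.
\]

We build these lists for increasing $s$. For $s\ge2$, the members of $\cL_s$
are the disjoint unions $C_1\cup C_2$ of earlier members that have size $s$ and
boundary of size at most $w+4$. To avoid examining overlapping pairs, color the
present supports red and blue at random. File each monochromatic member $C$
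under its color, $|C|$, $|\partial C|$ and $J$, for every
$J\subseteq\partial C$. Combine red $C_1$ with blue $C_2$ when they are filed
under the same $J$, their sizes add to $s$, and
\[
 |\partial C_1|+|\partial C_2|-2|J|\le w+4 .
\]
Every combination belongs to $\cL_s$, and each member arises at most
$2^{s+w+4}$ times per coloring.

There are at most $(2m_1+1)^t$ pairs of disjoint sets of total size at most
$t$. So with probability at least $1/2$, a collection of
$2^t\lceil t\log(2m_1+1)+1\rceil$ colorings makes every such pair red and blue
at least once. The lists are then complete. The time is
$e^{O(T)}(1+\sum_s|\cL_s|)$.

For each member of $\cL_t$ with a two-element boundary, rename either boundary
variable to the other and test membership in $\cA$. The width is computed by
dynamic programming over subsets in time $3^tn^{O(1)}$. Running the exploration
from every support then yields all present triples $(B,C,j)$.

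Abort if the time exceeds $e^{CT}(n/w)^{w/2}$ or there are more than $e^{CT}$
triples. By Markov's inequality, for a large constant $C$ this is much less
likely than the event of Proposition~\ref{prop:telescope}. No label has been
read so far.

Given the labels, compute the nonzero vectors $v^B$ for present $B$ and round
them as in~\cite{SH}. Scale $v$ so that $\|v\|_2^2=n$, clip its entries to
$[-K,K]$ with $K=2/\sqrt\gamma$, and draw independent signs $z_j$ whose means
are the clipped entries divided by $K$. Clipping changes $\langle v,x\rangle$
by at most $n/K$. For the vector of Proposition~\ref{prop:telescope} we get
$|\E\langle z,x\rangle|\ge\gamma n/4$, and Hoeffding's inequality finishes the
proof.
\end{proof}

\subsection{Amplification on a single instance}\label{sec:amplify}

We use the following result of Mossel, Oleszkiewicz and
Sen~\cite[Corollary~1.11]{MOS}. On a finite product probability space, let
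$N_\tau$ keep each coordinate with probability $e^{-\tau}$ and resample it
otherwise. If $b<a<1$ and $\tau\ge\log\frac{1-b}{1-a}$, then
$\|N_\tau f\|_b\ge\|f\|_a$ for every positive $f$.

\begin{lemma}\label{lem:amplify}
Let $I$ be a planted instance of bias $\rho$. Form $I'$ by replacing each
clause, independently with probability $\beta$, by a fresh null clause. Suppose
a procedure succeeds with probability at least $p_0$ on planted instances of
bias $\rho'$ with the same size and assignment. Then, with probability at least
$1-1/n$ over $I$, it succeeds on $I'$ with conditional probability at least
$(p_0/n)^{4/\beta}$.
\end{lemma}
\begin{proof}
Let $P,P',Q$ be the laws of one clause at bias $\rho$, $\rho'$ and $0$. The
replacement kernel $K$ maps $P$ to $P'$. It satisfies
$K(c,\cdot)\ge\beta Q\ge(\beta/2)P'$ for every clause $c$. Hence
$K=(1-\beta/2)K'+(\beta/2)P'$, where $K'$ is a Markov kernel that also maps $P$
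to $P'$. On whole instances this reads $Kf=K'(N_\tau f)$, where $N_\tau$
resamples from $P'$ and $e^{-\tau}=1-\beta/2$.

Let $f\in[0,1]$ be the success probability as a function of the input, and put
$a=\beta/4$. Then $\frac{1-a}{1+a}\ge e^{-\tau}$. Jensen's inequality and the
quoted result with $b=-a$ give
\[
 \E_P(Kf)^{-a}\ \le\ \E_{P'}(N_\tau f)^{-a}\ \le\ \frac1{\E_{P'}f^{a}}\ \le\ \frac1{p_0}.
\]
Here we apply the result to $f+\delta$ and let $\delta\downarrow0$. Markov's
inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(1)]
Run Proposition~\ref{prop:inner} on $n(n/p_0)^{4/\beta}=e^{O(T)}$ independently
noised copies of the main pool. The supports of all copies can be generated and
processed before any label is read. By Lemma~\ref{lem:amplify}, with
probability $1-o(1)$ the combined list contains $z$ with
$|\langle z,x\rangle|\ge\gamma n/8$.

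For each candidate $z$, let $V(z)$ be the average of $y\prod_{i\in F}z_i$ over
the validation pool. Its mean is $\rho(\langle z,x\rangle/n)^k+O(1/n)$ under
planting and $0$ under the null. There are $e^{O(T)}$ candidates and
$m/T\to\infty$. By Hoeffding's inequality, with probability $1-o(1)$ all values
are within $o(1)$ of their means. Declare the instance planted if some
$|V(z)|$ exceeds $\frac12\rho(\gamma/8)^k$. Under planting, the maximizer of
$|V|$ has $|\langle z,x\rangle|\ge\gamma n/16$.

Finally apply \cite[Theorem~2.3]{SH} to the cleanup pool. It states that, given
$z$ with $|\langle z,x\rangle|\ge cn$ and $1/(2n)\le\vartheta\le\vartheta_0(k)$,
a linear-time majority vote on $C_{k,c}\rho^{-2}n\log(1/\vartheta)$ independent
clauses has error fraction at most $\vartheta$ with probability $1-o(1)$, up to
sign for even $k$. Since $m/n\to\infty$, we may let $\vartheta\to0$. If
$m/(n\log n)\to\infty$, we may take $\vartheta=1/(2n)$.
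\end{proof}

\section{Evaluating the growth constant}\label{sec:constants}

\subsection{Unrestricted width}

\begin{proof}[Proof of Theorem~\ref{thm:theta}(1)]
For even $kt$, Stirling's formula gives
$((kt-1)!!/t!)^{1/t}=(1+o_t(1))k^{k/2}(t/e)^{k/2-1}$. This proves the upper
bound. A uniform matching of the slots is loopless with probability bounded
away from zero~\cite{Bol}. The lower bound follows from Lemma~\ref{lem:basic},
applied to the even $t\in\{D-1,D\}$.
\end{proof}

\subsection{Layered templates}

\begin{proof}[Proof of Theorem~\ref{thm:theta}(2)]
Fix a large even constant $s$. We build a template in rounds. Between rounds,
each vertex introduced so far is either \emph{processed} or \emph{waiting}.
There are $q$ waiting vertices, and each has $r$ edges, all to processed
vertices. The processed vertices have $rs+g$ unmatched slots, of which $rs$ are
\emph{fresh} and $g$ are \emph{old}. Choose
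\[
\begin{array}{lll}
 q=0, & g=w-O(ks) & (k\text{ even}),\\[1mm]
 q=\dfrac{w}{r(2r-1)}-O(ks), & g=\dfrac{r-1}{r-1/2}\,w+O(ks) & (k\text{ odd}),
\end{array}
\]
so that $q$ is even, $g\ge0$, and $rs+g+rq=ku\le w-ks$ for an integer $u$.

\emph{One round.} Introduce $s$ new vertices and do the following.
\begin{enumerate}
\item Match each new vertex to one fresh slot and $r-1$ old slots. The
$(r-1)s$ unused fresh slots then become old.
\item If $k$ is odd, choose $s/2$ of the $(r+1)s$ remaining slots of the new
vertices. Match them to slots of $s/2$ distinct waiting vertices.
\item If $k$ is even, process all new vertices. If $k$ is odd, process the
$s/2$ waiting vertices just used and $s/2$ of the new vertices. The latter are
those used in step~2, filled up by smallest index. The other new vertices wait.
\end{enumerate}
The vertices just processed have $rs$ unmatched slots, which become fresh. So
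$q$ and $g$ are unchanged.

After division by $s!$, the number of choices in step~1 is
\[
 \binom{rs}{s}\Bigl[k\binom{k-1}{r-1}\Bigr]^s(g)_{(r-1)s}.
\]
For odd $k$, step~2 multiplies this by
$\binom{(r+1)s}{s/2}(q)_{s/2}(r+1)^{s/2}$. Take $s$-th roots, divide by
$w^{k/2-1}$, and let first $w$ and then $s$ tend to infinity. For even $k$ the
limit is
\[
 k\binom{k-1}{r-1}\frac{r^r}{(r-1)^{r-1}}=\Lambda_k .
\]
For odd $k$ it is
\[
 k\binom{2r}{r-1}\frac{r^r}{(r-\frac12)^{r-1}}\cdot
 \frac{(r+1)^{r+1}}{(r+\frac12)^{r+1/2}}
 \left(\frac{r+1}{r(r-\frac12)}\right)^{1/2}=\Lambda_k .
\]

\emph{The two ends.} Start with $u$ processed vertices having no edges among
them. Attach $q$ waiting vertices to $rq$ of their slots, and declare $rs$ of
the other slots fresh by a fixed rule. After the last round, join the waiting
vertices in pairs by one edge each and process them pair by pair. Then match
the $ku$ remaining slots to $u$ final vertices. After division by the orderings
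of these three vertex sets, the two ends contribute at least
\[
 \frac{(rq)!\,(q-1)!!\,(ku)!}{u!^2\,q!}\ \ge\ w^{(k/2-1)(2u+q)}e^{-O(w)} .
\]
List the vertices in order of processing, with the final vertices last. Every
initial segment has at most $ku+ks\le w$ outgoing edges. So the template has
width at most $w$.

\emph{Overcounting.} Suppose we are given the template, the two initial vertex
sets and the final set. At the start of a round, each vertex about to be
introduced has $r$ edges to processed vertices. A vertex of a later round has
at most $r-1$. Indeed, its fresh slot belongs to a vertex that is not yet
processed, and so do the other ends of all its edges outside step~1. The rounds
are therefore determined one after another. A template of size $t$ thus arises
at most $\binom tu^2\binom tq$ times.

Choose the number of rounds so that $Mw-s<t\le Mw$. The two ends and the
overcounting lose a factor $e^{O(w\log M)}$, whose $t$-th root tends to $1$ as
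$M$ grows. Hence $a(t,w)^{1/t}\ge(1-\eps/2)\Lambda_kw^{k/2-1}$ for suitable
$s,M$ and all large $w$. Lemma~\ref{lem:basic} concludes the proof.
\end{proof}

\subsection{Large arity}

In this subsection $x$ and $y$ denote real numbers. For $0\le x\le1/4$, let
$y\in[0,1/2]$ solve $y(1-y)=x$, and define $y_1,y_2$ from $x_1,x_2$ in the same
way. Put
\[
 h(x)=x\log x-x,\qquad \phi(x)=-x\log(1-y)-y^2/2 .
\]
Then $\phi(0)=0$ and $\phi'(x)=-\log(1-y)$.

Measure numbers of slots in a large unit $\sigma$. Consider joining two groups
with $x_1=a+j$ and $x_2=b+j$ unmatched slots by $j$ edges, which leaves
$x=a+b$. By Stirling's formula there are
$\sigma^{\sigma j}e^{\sigma J}\sigma^{O(1)}$ ways to do this, where
\[
 J=h(x_1)+h(x_2)-h(a)-h(b)-h(j).
\]
Likewise, a group with $K$ slots has
$\sigma^{\sigma(K-x)/2}e^{\sigma L}\sigma^{O(1)}$ partial matchings that leave
$x$ unmatched, where $L=h(K)-h(x)-h(K-x)/2$. We call $J$ and $L$
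\emph{scores}.

We have $\partial_KL=\frac12\log\frac{K^2}{K-x}$. So on $x\le K\le1/2$ the
score $L$ is largest at $K=y$, where it equals $\phi(x)$. Put
$\Phi=\phi(x_1)+\phi(x_2)+J-\phi(x)$ and $d(a\|A)=a\log(a/A)-a+A$. Substitution
gives
\begin{align}
 \Phi&=\tfrac12(y_1+y_2-y)^2-d\bigl(a\|y_1(1-y)\bigr)-d\bigl(b\|y_2(1-y)\bigr)-d(j\|y_1y_2),
 \label{eq:Phi}\\
 \Phi&=\frac x2\Bigl(\log8-\frac1{1-y}-\log\frac{1-y}y\Bigr)
 \qquad\text{if }x_1=x_2=x.\label{eq:diag}
\end{align}
The bracket in \eqref{eq:diag} increases with $y$. Evaluating it shows that
$0.394<y_*<0.395$, and so $0.2387<\mu<0.239$.

\begin{lemma}\label{lem:potential}
If $x,x_1,x_2\le\mu$, then $\Phi\le0$.
\end{lemma}
\begin{proof}
Put $S=y_1+y_2$. Use the log-sum inequality and the standard bound
$d(y\|S)\ge3(S-y)^2/(2y+4S)$. The first two divergences in \eqref{eq:Phi} then
sum to at least $3(1-y)(S-y)^2/(2y+4S)$. This proves the claim when
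$4y+2S\le3$.

Otherwise $y,y_1,y_2>0.315$, so $x,x_1,x_2\in[0.2157,\mu]$. On this cube
$a,b,j>0.096$. Using $ab\le x^2/4$ and $aj\le x_1^2/4$,
\[
 \partial_x\Phi=\tfrac12\log\frac{(1-y)^2j}{ab}\ge\tfrac12\log\frac{4j}{y^2}>0,
 \qquad
 \partial_{x_1}\Phi=\tfrac12\log\frac{y_1^2b}{aj}\ge\tfrac12\log\frac{4b}{(1-y_1)^2}.
\]
First raise $x$ to $\mu$. By symmetry assume $x_1\le x_2$. Then
$4b\ge2\mu>0.685^2$, so $\partial_{x_1}\Phi>0$. Raise $x_1$ to $x_2$, and then
raise both to $\mu$. This only increases $\Phi$, and at the end $\Phi=0$ by
\eqref{eq:diag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}(3)]
\emph{Upper bound.} Fix a small $\delta>0$, and put $s=\lfloor\delta w/k\rfloor$
and $\sigma=(1+4\delta)w/\mu$. Sizes $t<s$ are covered by
Lemma~\ref{lem:basic}. For $t\ge s$, coarsen into blocks of prescribed sizes
between $s$ and $2s$. Every coarse node has $x\le\mu$, and every block has
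$K\le1/2$.

By Lemma~\ref{lem:potential} and induction, the total score below a node is at
most $\phi(x)$. At the root it is therefore at most $0$. There are at most
$t!(e/s)^t$ partitions into blocks, and $\sigma^{O(t/s)}$ choices of the tree
and its cut sizes. Hence
\[
 a(t,w)^{1/t}\le(1+o_w(1))\,(e/s)\,\sigma^{k/2}=O(k/\delta)\,\sigma^{k/2-1},
\]
with an absolute implied constant. Take $\delta=\eps/8$ and $k$ large.

\emph{Lower bound.} Fix $x_0$ slightly above $\mu$, with parameter $y_0$. By
\eqref{eq:diag}, the join with $x=x_1=x_2=x_0$ has $\Phi=\Gamma>0$. By
\eqref{eq:Phi}, a join with $y=y_1+y_2$ and $j=y_1y_2$ has $\Phi=0$.

Start from $2^i$ groups with no internal edges and with parameter $y=2^{-i}y_0$.
Each has score $0=\phi-O(4^{-i})$. Merge them along a complete binary tree by
joins of the second kind. This gives a group with $x=x_0$ and score at least
$\phi(x_0)-\Gamma/2$, if $i$ is large. Take $R=2^{i'}$ such groups, merge them
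into two by joins of the first kind, and match those two completely. The total
score is at least $R\Gamma/2-O(1)$, which is positive for large $R$.

This tree does not depend on $k$. Rounding its group sizes to whole vertices
changes the score by $o_w(1)$. Take $\sigma=(w-O_k(1))/x_0$. We get at least
$\sigma^{kt/2}$ templates of width at most $w$ and size $t=\Theta(\sigma/k)$,
with constants independent of $k$. For large $k$ we have $t\le w\le\sigma$, so
$a(t,w)^{1/t}\ge\sigma^{k/2-1}$. Apply Lemma~\ref{lem:basic}.
\end{proof}

\section{Matching lower bounds}\label{sec:lower}

Given the supports, the monomials $y_A$ are orthonormal under $Q_m$. Under
$P_m$ their means are $\rho^{|A|}\mathbf 1\{\partial A=\varnothing\}$. Suppose a
statistic may use only certain \emph{allowed} sets $A$, which can depend on the
supports. By Cauchy--Schwarz,
\begin{equation}\label{eq:adv}
 \sup_g\Adv(g)^2=\E\sum_{\substack{A\ne\varnothing\text{ allowed}\\ \partial A=\varnothing}}\rho^{2|A|}.
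\end{equation}

Order the variables of each clause at random. A given template on $t$ given
clauses matches only equal variables with probability at most
$n^{kt/2}/(n)_k^t$. Suppose the occurrences in every allowed cover of size $t$
can be paired into a member of a family $\mathcal G_t$ of templates that is
closed under relabeling vertices and slots. Then
\begin{equation}\label{eq:first}
 \sup_g\Adv(g)^2\le\sum_{t\ge1}\frac{|\mathcal G_t|}{t!}z^t,
 \qquad z=\frac{\rho^2m\,n^{k/2}}{(n)_k}=(1+o(1))\frac{\rho^2m}{n^{k/2}} .
\end{equation}

\subsection{Bounded width}

\begin{proof}[Proof of Theorem~\ref{thm:width}(2)]
A cover of width at most $w$ is $(w,\varnothing)$-narrow. So \eqref{eq:first}
and \eqref{eq:exp} give
\[
 \sup_g\Adv(g)^2\le\exp\Bigl(\sum_{t\le D}c(t,w)z^t\Bigr)-1 .
\]
Below the threshold, $z\le(1-\eps/2)/\theta$, so each term is at most
$(1-\eps/2)^t$. Since $\theta\to\infty$, we have $z\to0$, and each fixed term
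tends to $0$. Dominated convergence proves the first assertion.

Above the threshold, let $t$ attain $\theta$. Lemma~\ref{lem:basic} gives
$t=\Omega(w)$, and also $t=o(n)$. In \eqref{eq:adv}, keep only the connected
covers of size $t$ in which each variable occurs zero or two times. They
contribute
\[
 \binom mt\rho^{2t}\,t!\,c(t,w)\,\frac{(n)_{kt/2}}{(n)_k^t}
 \ \ge\ (1+\eps-o(1))^t\ \longrightarrow\ \infty.\qedhere
\]
\end{proof}

\subsection{Kikuchi trails}

\begin{proof}[Proof of Proposition~\ref{prop:trails}]
Each move removes $R$ variables from the current set and inserts $R$ others.
Here $R=r$ for even $k$ and $R=2r$ for odd $k$, so $R\ge2$. Turn a closed trail
into a template as follows. Match the two root slots of each move, if there are
any. Match each slot that inserts a variable to the slot that next removes it,
cyclically. We count the templates that arise from $\tau$ moves.

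Represent the initial set by $\ell$ named placeholders, forming layer $0$. Put
each move one layer above the highest layer from which it takes an input. When
the moves are performed layer by layer, exactly $\ell$ outputs and placeholders
are unused at every stage.

For each move, designate one input that comes from the preceding layer. List
the placeholders and then the outputs, taking the moves in the order of their
designated inputs. The designated inputs form a $\tau$-subset of this list of
length $\ell+R\tau$, and this subset determines the layers. The number of such
subsets is at most
\[
 \binom{\ell+R\tau}{\tau}\le2^\ell\Bigl(\frac{R^R}{(R-1)^{R-1}}\Bigr)^\tau .
\]

Each move has at most $\ell^{R-1}$ choices for its other inputs. It has $\nu$
choices for the roles of its slots, where $\nu=k\binom{k-1}{r-1}$ for even $k$
and $\nu=rk^2\binom{2r}r^2$ for odd $k$. If $\ell'$ placeholders are used,
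closing the trail costs a factor $\ell'!$. This is cancelled by the $\ell'!$
ways to name them. The $t$ clauses can be indexed in $t!$ ways.

By \eqref{eq:Lambda}, $\nu R^R/(R-1)^{R-1}$ equals $\kappa_k$ for even $k$,
where $t=\tau$. It equals $\kappa_k^2$ for odd $k$, where $t=2\tau$. So there
are at most $t!\,2^\ell(\kappa_k\ell^{k/2-1})^t$ templates. Now
\eqref{eq:first} gives
\[
 \Adv(g)^2\le2^\ell\sum_{t\ge4\ell/\eps}(1-\eps/2)^t\le(2/\eps)\,e^{-\ell}.\qedhere
\]
\end{proof}

\section{Discussion and open problems}

\paragraph{The growth constant at small arity.}
Theorem~\ref{thm:width} reduces the best width constant to an enumeration
problem for regular graphs, and any better count improves the algorithm without
changing it. We have no closed form at fixed $k$. In particular, we do not know
whether $\Lambda_4=48$ can be exceeded.

\paragraph{The cost of preprocessing.}
All of the factor $(n/\ell)^{\ell/2}$ is spent finding covers in an unlabeled
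hypergraph. Finding them in time $2^{O(\ell)}n^{O(1)}$ would improve the
exponent of the whole trade-off by a factor $\log(n/\ell)$.

\paragraph{Vanishing bias and refutation.}
Our overhead $2^{O(\ell)}n^{O(1)}$ depends on $\rho$ and $\eps$, and we make no
claim when either tends to zero. The algorithm produces no certificate, so the
exact constant for zero-error refutation is not addressed here.

\begin{thebibliography}{99}\small
\bibitem{SH} A.~Schmidhuber and M.~B.~Hastings, \emph{The Kikuchi hierarchy is sharp for $k$XOR}, arXiv:2607.29672.
\bibitem{WEM} A.~S.~Wein, A.~El~Alaoui, and C.~Moore, \emph{The Kikuchi hierarchy and tensor PCA}, FOCS 2019.
\bibitem{Has} M.~B.~Hastings, \emph{Classical and quantum algorithms for tensor principal component analysis}, Quantum 4 (2020), 237.
\bibitem{RRS} P.~Raghavendra, S.~Rao, and T.~Schramm, \emph{Strongly refuting random CSPs below the spectral threshold}, STOC 2017.
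\bibitem{GKM} V.~Guruswami, P.~K.~Kothari, and P.~Manohar, \emph{Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random}, STOC 2022.
\bibitem{HKM} J.-T.~Hsieh, P.~K.~Kothari, and S.~Mohanty, \emph{A simple and sharper proof of the hypergraph Moore bound}, SODA 2023.
\bibitem{BHLM} A.~Basu, J.-T.~Hsieh, A.~D.~Lin, and P.~Manohar, \emph{Solving random planted CSPs below the $n^{k/2}$ threshold}, arXiv:2507.10833.
\bibitem{Mao} S.~Mao, \emph{Near optimal algorithms for noisy $k$-XOR under low-degree heuristic}, arXiv:2604.10457.
\bibitem{SoS} \emph{The sum-of-squares degree of random $k$-XOR}, arXiv:2612.32897.
\bibitem{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, \emph{Convergence of Kikuchi matrices to $\Gamma$-independent and $q$-Gaussian limits}, arXiv:2610.02008.
\bibitem{GHOS} M.~Gupta, W.~He, R.~O'Donnell, and N.~G.~Singer, \emph{A classical quadratic speedup for planted $k$XOR}, arXiv:2508.09422.
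\bibitem{BFKCS} A.~Babakhani, E.~Fontana, J.~L.~Kim, S.~Chakrabarti, and R.~Shaydulin, \emph{Hypergraph cycle enumeration for efficient inference of planted $k$-XOR with smooth trade-off}, arXiv:2610.40941.
\bibitem{LDPC} \emph{List decoding binary LDPC codes up to capacity in subexponential time}, arXiv:2612.45669.
\bibitem{AJ} A.~Al~Jabri, \emph{A statistical decoding algorithm for general linear block codes}, Cryptography and Coding 2001.
\bibitem{FKO} U.~Feige, J.~H.~Kim, and E.~Ofek, \emph{Witnesses for non-satisfiability of dense random 3CNF formulas}, FOCS 2006.
\bibitem{KMW} D.~Kunisky, C.~Moore, and A.~S.~Wein, \emph{Tensor cumulants for statistical inference on invariant distributions}, FOCS 2024.
\bibitem{ST} P.~D.~Seymour and R.~Thomas, \emph{Call routing and the ratcatcher}, Combinatorica 14 (1994).
\bibitem{OG} B.~O'Gorman, \emph{Parameterization of tensor network contraction}, arXiv:1906.00013.
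\bibitem{Lev} L.~A.~Levin, \emph{One way functions and pseudorandom generators}, Combinatorica 7 (1987).
\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, \emph{On reverse hypercontractivity}, Geom.\ Funct.\ Anal.\ 23 (2013); arXiv:1108.1210.
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick, \emph{Color-coding}, J.\ ACM 42 (1995).
\bibitem{CF} P.~Cartier and D.~Foata, \emph{Probl\`emes combinatoires de commutation et r\'earrangements}, Lecture Notes in Math.\ 85, Springer, 1969.
\bibitem{GJN} Q.~Guo, T.~Johansson, and V.~Nguyen, \emph{A new sieving-style information-set decoding algorithm}, IACR ePrint, 2023.
\bibitem{Bol} B.~Bollob\'as, \emph{A probabilistic proof of an asymptotic formula for the number of labelled regular graphs}, European J.\ Combin.\ 1 (1980).
\end{thebibliography}
\end{document}
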